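# The Price of Label Dependence: Minimax Rates for Regression with Symmetric Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric label noise is usually considered benign: when its scale depends only on the input, robust regression can attain the parametric rate without a finite variance. Guo, Wang and Yi let the scale depend on the clean label as well, and state the parametric rate under a condition slightly stronger than finite variance. We determine the minimax error when the scale has only a bounded $p$-th moment, $0<p\le2$. If the design, the clean noise and the corruption are all Gaussian and $N/d$ is large, the error has exact order
$$(d/N)^{p/(p+2)}\{\log(N/d)\}^{(2-p)/(2p+4)}.$$
We also obtain the exact order for every even log-concave clean noise and for Student noise with finite variance. In the Student case the exponent itself changes. Under a conditional moment bound, Huber regression with a suitable threshold is optimal. Finally, for even log-concave clean noise and every $p>0$, no estimator that sees only labels clipped at a subpolynomial level can converge at a polynomial rate in the worst case.

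## 1 Introduction

The accuracy of a continuous annotation often depends on the quantity being annotated. Guo, Wang and Yi [1] model this by adding to the clean label $Y$ a perturbation $\varsigma(X,Y)\varepsilon''$, where $\varsigma$ is an unknown scale function. Their method, GRAIN, uses a Huber-type loss and reduces its reliance on label values once a deviation exceeds a threshold $\tau$. For a linear model on $d$ features, their Theorem 4.2 states an error of order $\sqrt\eta$ with failure probability $O(e^{-s})$, where $\eta=(d+s)/N$. It assumes more than two moments for the conditional standard deviation of the noise, and it permits thresholds that do not grow with $N$.

We ask how far the moment condition can be weakened, and how much of a large label can be ignored. Suppose that $\varepsilon''$ is symmetric and $\varsigma$ has a bounded $p$-th moment. Results for symmetric noise suggest that the rate remains $\sqrt\eta$. Results for general heavy-tailed noise give $\eta^{(p-1)/p}$ for $1<p<2$ and nothing for $p\le1$. The true rate differs from both.

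Our lower bounds use a Gaussian design and known noise laws satisfying Assumption 4.1.

- **Moments.** For $0<p\le2$ we determine the minimax error up to constants, jointly in $N$, $d$ and $s$, once $\eta$ is small (Theorem 4.2). The parametric rate holds at $p=2$ and fails polynomially for every $p<2$.
- **Thresholds.** For log-concave clean noise and any $p>0$, labels clipped to $[-H,H]$ have minimax error $H^{-p}\eta^{o(1)}$, until $H$ is large enough to recover the unclipped exponent (Theorem 4.4).

Both results come from one construction, which hides a shift of the clean label inside a small group of heavily corrupted labels. Section 5.2 also shows that the threshold range in [1, Theorem 4.2] needs a correction.

## 2 Related Work

**Heavy-Tailed and Symmetric Noise.** For conditionally centered noise with a bounded conditional $p$-th moment, $1<p<2$, Sun, Zhou and Fan [2] obtain the rate $\eta^{(p-1)/p}$ for Huber regression. Tajdini, Lee, Scarlett and Jamieson [3] extend it to heavy-tailed designs and prove a matching lower bound. To our knowledge, this was the best upper bound available for our model. Their lower bound does not impose symmetry on the corruption. Symmetric noise that is oblivious to the clean label allows parametric rates without moments [4]; see [5] for Gaussian noise with unknown variances. We identify the rate between these two settings.

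**Contaminated and Missing Responses.** Diakonikolas, Gao, Kane, Pensia and Xie [6] find the minimax rate when a fraction of the responses is replaced arbitrarily. Ma et al. [7] study missingness that depends on the unobserved value, which resembles an infinite label-dependent scale. Chao and Dobriban [8] study perturbations with a moment budget and no symmetry. In our model a heavily corrupted label remains centered at its clean value, and this weak information determines the rate.

**Techniques.** Matching contaminated distributions is a standard route to lower bounds [6, 9]. We match them using the Brownian resolvent identity and the potentials familiar from Skorokhod embedding [10]. Our removal of randomization follows the fine-partition idea of [11]. The upper bounds use the bias–variance argument of [2], with a sign statistic inspired by regression depth [12]. The new ingredient is the multiscale construction of Proposition 4.6.

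## 3 Preliminaries

As in [1], let $Z=\varphi(X)\in\mathbb R^d$ be a fixed feature vector, and let
$$Y=\langle Z,\theta\rangle+\varepsilon',\qquad \widetilde Y=Y+\varsigma(X,Y)\,\varepsilon''.\tag{1}$$
Here $X,\varepsilon',\varepsilon''$ are independent. The clean noise $\varepsilon'$ has density $f$, mean zero and finite variance. The variable $\varepsilon''$ is symmetric with variance one. We observe $N$ independent copies of $(X,\widetilde Y)$. The measurable function $\varsigma$ is unknown and obeys one of two budgets:
$$\textbf{(A)}\ \ \mathbb E|\varsigma(X,Y)|^p\le1,\qquad\qquad \textbf{(B)}\ \ \mathbb E\{|\varsigma(X,Y)|^p\mid X\}\le1\ \text{ a.s.}$$

Fix $s\ge1$ and put $\eta=(d+s)/N$. To define the *minimax radius* $\mathfrak M$, take $X=Z\sim\mathcal N(0,I_d)$ and regard $p$ and both noise laws as known. Then $\mathfrak M$ is the infimum of all $\rho$ for which some estimator satisfies
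$$\mathbb P(\|\widehat\theta-\theta\|_2\le\rho)\ge1-e^{-s}$$
for every $\|\theta\|_2\le1$ and every $\varsigma$ within the budget. Write $\psi_H(y)=\max\{-H,\min(y,H)\}$. Define $\mathfrak M_H$ in the same way for estimators that observe only $(Z_i,\psi_H(\widetilde Y_i))$. Our bounds on both radii hold for either budget.

The clean noise enters through
$$q(u)=\inf\{y\ge0:\mathbb P(|\varepsilon'|>y)\le u\},\qquad \omega(u)=\int_0^u q(v)\,dv .$$
The function $\omega$ is concave, and $\omega(u)$ is the largest value of $\mathbb E|\varepsilon'|\mathbf 1_{\mathcal A}$ over events of probability at most $u$.

The positive constants $c,C,\eta_0,\tau_0,H_0$ may depend on $p$ and the noise laws. Where relevant they also depend on $\alpha$, $n$ and the sub-Gaussian norm of the design. They never depend on $N,d,s,u,\tau$ or $H$.

## 4 Limits of Regression under Label-Dependent Noise

Section 4.1 gives the minimax rate, and Section 4.2 treats clipped labels. Section 4.3 presents the matching estimators. Section 4.4 describes the construction behind both lower bounds. The proofs are in Appendix A.

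### 4.1 The Moment Barrier: Exact Minimax Rates

**Assumption 4.1.**

(i) The density $f$ is even and bounded, and there are $\beta>3$ and $A\ge1$ such that $(1+y)^\beta f(y)\le A(1+x)^\beta f(x)$ for $0\le x\le y$.

(ii) There is a random variable $S\ge0$, independent of $\varepsilon''$, such that $S\varepsilon''$ has density $e^{-|y|}/2$.

Part (i) requires steadily decaying tails and no smoothness. Student densities with more than two degrees of freedom satisfy it. So do all even log-concave densities, because they decay exponentially and obey $f(y)f(0)\le f(x)f(y-x)$ for $0\le x\le y$. Part (ii) holds for Gaussian $\varepsilon''$ [13], and also for Rademacher, uniform and Laplace $\varepsilon''$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $0<p\le2$ and $\eta\le\eta_0$. Let $u_*$ be the unique solution in $(0,1)$ of*
$$\omega(u)^2\,u^{2/p-1}=\eta .$$
*Then*
$$c\,\omega(u_*)\le\mathfrak M\le C\,\omega(u_*).$$

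**Remark 4.3.** Dependence on the label is what slows the rate. If $\varsigma$ depends on $X$ alone and $f$ is even, the total noise is symmetric given $X$. The bias in the proof of Theorem 4.5 then vanishes, and a constant threshold gives error $O(\sqrt\eta)$ for every $p>0$.

At $p=2$, Theorem 4.2 gives $\mathfrak M\asymp\sqrt\eta$. For $p<2$, the bound $\omega(u)\ge cu$ gives $\mathfrak M\ge c\eta^{p/(p+2)}$. Thus two moments are exactly what the parametric rate requires, even when both noise laws are known and Gaussian.

### 4.2 The Threshold Barrier: Learning from Clipped Labels

Clipping keeps every moderate label exactly and records only the sign of a large one. The next result bounds what any estimator can recover from such data. It includes the range $p>2$, where the moment condition of [1] holds.

**Theorem 4.4.** *Let Assumption 4.1 hold with $f$ log-concave, and fix $p>0$ and $\alpha>0$. If $\eta\le\eta_0$ and $H_0\le H\le\eta^{-1/\max(p+2,\,2p)}$, then*
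$$c\,\eta^{\alpha}H^{-p}\le\mathfrak M_H\le C\,H^{-p}\log H .$$

Since $\alpha$ is arbitrary, clipping at a level $H=\eta^{-o(1)}$ rules out every polynomial rate. For $p\ge2$, the parametric rate requires $H\ge\eta^{-1/(2p)+o(1)}$.

### 4.3 Matching Estimators

The function $\psi_\tau$ is the derivative of the Huber loss, which is the member $\ell(t)=t$ of the loss family in [1]. We also use the *sign estimator*, defined as a minimizer over $\vartheta$ of
$$\sup_{v\ne0}\Big|\frac1N\sum_{i=1}^N\psi_\tau(\widetilde Y_i-\langle Z_i,\vartheta\rangle)\operatorname{sgn}\langle v,Z_i\rangle\Big| .$$
This objective is nonnegative, continuous and piecewise linear with finitely many pieces, so its minimum is attained.

**Theorem 4.5.** *In model (1), let $p>0$ and let $\varepsilon',\varepsilon''$ have finite moments of order $\max(p,2)$. Suppose that $\Sigma=\mathbb EZZ^\top$ is positive definite and $\Sigma^{-1/2}Z$ is sub-Gaussian. Let $\widehat\theta$ be the sign estimator under (A), or the Huber estimator under (B). If $\eta\le\eta_0$ and $\tau\ge\tau_0$, then with probability at least $1-e^{-s}$,*
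$$\|\Sigma^{1/2}(\widehat\theta-\theta)\|_2\le C\big\{\omega(\tau^{-p})+\tau^{(1-p/2)_+}\sqrt\eta+\tau\eta\big\}.\tag{2}$$

The choice $\tau=u_*^{-1/p}$ attains the rate in Theorem 4.2. In that setting, under (B), no method improves on Huber regression by more than a constant factor in the worst case.

### 4.4 Unified Construction: Moving a Shift across Scales

Given $Z$, the parameter shifts the clean label by $t=\langle Z,\theta\rangle$. Symmetric corruption cannot erase this shift, but it can change which labels carry it. We first concentrate the shift near the origin. We then pass it outward through dyadic intervals, until it is carried by a fraction of about $u$ of the labels, at distance about $q(u)$. These labels receive noise of scale about $u^{-1/p}$. All intermediate steps cancel exactly in the observed law.

**Proposition 4.6.** *Let Assumption 4.1 hold, and suppose that $p\le2$ or that $f$ is log-concave. Fix an integer $n\ge1$. For every sufficiently small $u$ there are $\delta\asymp\omega(u)$, an independent random seed $\xi$, and a measurable $\Gamma\ge0$ such that $\varsigma_t=\Gamma(t,t+\varepsilon',\xi)$ satisfies $\mathbb E\varsigma_t^p\le1/2$ for all $t\in\mathbb R$, and the following holds.*

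*Let $Q_t$ be the law of $t+\varepsilon'+\varsigma_t\varepsilon''$, and let $Q_t^H$ be its image under $\psi_H$. Let $G\sim\mathcal N(0,1)$ and $0\le\rho\le\delta$.*

*(i) If $n=1$, then*
$$\mathbb E\,\mathrm{KL}(Q_{\rho G}\|Q_0)\le Cu^{2/p-1}\rho^2+Ce^{-\log^2(1/u)/4}.$$

*(ii) If $n\ge2$, $f$ is log-concave and $\lambda:=(H+q(u))\{u\log^3(1/u)\}^{1/p}\le1$, then*
$$\mathbb E\,\mathrm{KL}(Q^H_{\rho G}\|Q^H_0)\le C\lambda^{2n-3}u^{2/p-1}\rho^2+Ce^{-\log^2(1/u)/4}.$$

## 5 Examples

### 5.1 Explicit Rates

Solving for $u_*$ in Theorem 4.2 gives the following rates for $0<p\le2$.

| Clean noise | Order of $\omega(u)$ | Order of $\mathfrak M$ |
|---|---|---|
| Uniform | $u$ | $\eta^{p/(p+2)}$ |
| Gaussian | $u\sqrt{\log(1/u)}$ | $\eta^{p/(p+2)}\{\log(1/\eta)\}^{(2-p)/(2p+4)}$ |
| Laplace | $u\log(1/u)$ | $\eta^{p/(p+2)}\{\log(1/\eta)\}^{(2-p)/(p+2)}$ |
| Student $t_m$, $m>2$ | $u^{1-1/m}$ | $\eta^{p(m-1)/\{2m+p(m-2)\}}$ |

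For Gaussian noise and $p=3/2$, the exponent is $3/7$. It would be $1/2$ for a scale depending only on the input, and $1/3$ for general centered noise. The Student exponent increases from $p/4$ to $p/(p+2)$ as $m$ goes from $2$ to $\infty$. The clean noise therefore affects the exponent even though it has more moments than are assumed of the corruption.

### 5.2 A Fixed Threshold Is Inconsistent

Take $Z,\varepsilon',\varepsilon''$ standard Gaussian, $d>10$, $\theta=0$ and $\varsigma(z,y)=\mathbf 1\{z_1y>0\}$. Put $\bar\psi(x)=\mathbb E\psi_\tau(x+\varepsilon'')$. For $x\neq0$, $\bar\psi(x)$ has the sign of $x$ and $|\bar\psi(x)|<|\psi_\tau(x)|$. Hence
$$\mathbb E\,Z_1\psi_\tau(\widetilde Y)=\mathbb E\big[Z_1(\bar\psi-\psi_\tau)(\varepsilon')\mathbf 1\{Z_1\varepsilon'>0\}\big]<0 .$$
The population Huber risk thus has a nonzero gradient at $\theta$. By the law of large numbers and the Lipschitz property of $\psi_\tau$, the Huber estimator is inconsistent for every fixed $\tau$.

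For a large fixed $\tau$ and all large $N$, this example meets the hypotheses of [1, Theorem 4.2]. That statement therefore needs a bias term or a growing threshold. Its proof derives a term of order $\sigma/\tau$, with $\sigma$ the noise standard deviation, and omits it in the last step.

## 6 Conclusion

For the noise laws in Assumption 4.1, the parametric rate survives down to two moments of a label-dependent scale and no further. Below two moments, the exact rate depends on the tail of the clean noise. For log-concave clean noise, attaining the optimal rate requires the values of polynomially large labels. Appendix B discusses limitations.

## Appendix A: Technical Details

We first collect four lemmas, then prove the theorems, and finally prove Proposition 4.6.

**Notations.** Let $\Lambda_b(y)=e^{-|y|/b}/(2b)$. We write $f_t(y)=f(y-t)$, and likewise $g_t$ and $r_t$. Measures are identified with their densities when these exist. The empirical mean is $\mathbb E_N$.

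### A.1 Preliminaries

**Lemma A.1.** *Let Assumption 4.1(i) hold, and let $u\le1/2$ and $L=q(u)$.*

*(a) We have $L\ge c$, $\ uL\le\omega(u)\le CuL$ and $uL^2\le Cu^c$.*

*(b) For $|x|\le L$, $\ f(x)\ge c\min\{1,uL^2/|x|^3\}$.*

*(c) With $g=f\mathbf 1_{[-L,L]}$, we have $\int_x^\infty g\le CLg(x)$ for $x\ge-q(1/2)$. If $f$ is log-concave, this also holds with $g=f$, and $L\le C\log(1/u)$.*

*Proof.* The assumption remains valid with $\beta$ replaced by $3$ or $0$.

(a) Clearly $L\ge q(1/2)>0$. The bound $f(y)\le C(1+|y|)^{-\beta}$ gives $u\le CL^{1-\beta}$, so $uL^2\le Cu^{(\beta-3)/(\beta-1)}$. For $w\ge1$,
$$\mathbb P(|\varepsilon'|>wL)=2w\int_L^\infty f(wx)\,dx\le Cw^{-2}u.$$
Insert this into $\omega(u)=uL+\int_L^\infty\mathbb P(|\varepsilon'|>y)\,dy$.

(b) For $0\le x\le L$,
$$u=2\int_L^\infty f\le A(1+x)^3f(x)(1+L)^{-2}.$$
This proves the claim for $x\ge q(1/2)$. Taking $u=1/2$ shows that $f\ge c$ on $[-q(1/2),q(1/2)]$.

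(c) For $x\in[0,L]$ use $\int_x^Lf\le ALf(x)$. For $x>L$ both sides vanish, and for $x<0$ use $g(x)\ge c$. If $f$ is log-concave, integrating $f(x+w)f(0)\le f(x)f(w)$ over $w\ge0$ gives $\int_x^\infty f\le Cf(x)$ for $x\ge0$. Exponential decay gives the bound on $L$. ∎

**Lemma A.2 (Resolvent identity).** *Let $D$ be a finite signed measure with finite absolute second moment, zero mass and zero first moment. Define its potential by*
$$U(y)=\int(x-y)_+D(dx)=\int(y-x)_+D(dx).$$
*Then $\Lambda_b*(D-b^{-2}U)=-b^{-2}U$ for every $b>0$.*

*Proof.* The two expressions show that $U$ is integrable, and $U''=D$ as distributions. The claim follows because $\Lambda_b-b^2\Lambda_b''$ is the unit mass at zero. ∎

**Lemma A.3.** *Let $\Gamma$ and $Q_t$ be as in Proposition 4.6, and let $0<\rho_0\le1$. If $\mathbb E\,\mathrm{KL}(Q_{\rho G}\|Q_0)\le\eta/10$ for all $\rho\le\rho_0$, then $\mathfrak M\ge\rho_0/12$ under (B), and hence under (A). The same holds for $Q_t^H$ and $\mathfrak M_H$.*

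*Proof.* Suppose that an estimator has radius $\rho_0/12$ under (B). Let $P_\theta$ be the law of the sample when $\widetilde Y\mid Z\sim Q_{\langle Z,\theta\rangle}$.

**Step 1: The guarantee extends to $P_\theta$.** Fix $\theta$, write $t=\langle z,\theta\rangle$, and draw independent seeds $(\xi_j)_{j\in\mathbb Z}$. For an integer $k\ge1$ put
$$M_k(z)=\int\Gamma(t,y,\xi_{\lfloor ky\rfloor})^pf_t(y)\,dy,\qquad \varsigma^{(k)}(z,y)=\Gamma(t,y,\xi_{\lfloor ky\rfloor})\,\mathbf 1\{M_k(z)\le1\}.$$
For every realization of the seeds, $\varsigma^{(k)}$ is a deterministic scale satisfying (B).

For fixed $z$ we have $\mathbb EM_k(z)\le1/2$. If $\Gamma^p$ is truncated at a level $B$, the resulting integral is a sum of independent terms with total variance at most $B^2\|f\|_\infty/k$. The expectation of the discarded part does not depend on $k$ and tends to zero as $B\to\infty$. Thus $\mathbb P(M_k(z)>1)\to0$ as $k\to\infty$.

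With probability tending to one, all $M_k(Z_i)\le1$ and the integers $\lfloor kY_i\rfloor$ are distinct. Distinct integers use independent seeds. The seed-averaged law of the sample therefore converges to $P_\theta$ in total variation, and the guarantee holds under $P_\theta$.

**Step 2: Testing.** Take a maximal $\rho_0/4$-separated subset of the ball of radius $\rho_0$ that contains $0$. It has at least $4^d$ points. The corresponding events $\mathcal E_\theta=\{\|\widehat\theta-\theta\|_2\le\rho_0/12\}$ are disjoint, and $P_0(\mathcal E_0)\ge1-e^{-s}$. So some $\theta\ne0$ satisfies
$$P_0(\mathcal E_\theta)\le e^{-s}/(4^d-1)\le e^{-(d+s)},\qquad P_\theta(\mathcal E_\theta)\ge1/2 .$$
Data processing gives $\mathrm{KL}(P_\theta\|P_0)\ge(d+s)/2-\log2>(d+s)/10$, since $d+s\ge2$. The hypothesis gives $\mathrm{KL}(P_\theta\|P_0)\le N\eta/10$, a contradiction. The argument for clipped labels is identical. ∎

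**Lemma A.4** ([14, 15]). *Let $(\zeta_i,Z_i)$ be i.i.d. with $|\zeta|\le\tau$ and $\mathbb E\zeta^2\le V$. With probability at least $1-e^{-s}/3$,*
$$\big|(\mathbb E_N-\mathbb E)\,\zeta\mathbf 1_{\mathcal B}(Z)\big|\le C(\sqrt{V\eta}+\tau\eta)$$
*simultaneously for all half-spaces and complements of slabs $\mathcal B\subset\mathbb R^d$.*

These sets have VC dimension $O(d)$. Theorems 2.6.4 and 2.14.1 of [14], with envelope $|\zeta|$, bound the expected supremum by $C\sqrt{Vd/N}$. Bousquet's inequality [15] then gives the stated form.

### A.2 Proof of Theorem 4.2

Apply Proposition 4.6(i) with $u=u_*$, which tends to zero with $\eta$. Let $\rho_0=\gamma\,\omega(u_*)$, where the constant $\gamma$ is small enough that $\rho_0\le\delta$. For $\rho\le\rho_0$, the expected divergence is at most
$$C\gamma^2\eta+Ce^{-\log^2(1/u_*)/4}.$$
Since $\eta\ge cu_*^{1+2/p}$, the second term is $o(\eta)$. For small $\gamma$ and $\eta_0$, Lemma A.3 gives the lower bound.

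For the upper bound, apply Theorem 4.5 with $\tau=u_*^{-1/p}$. The first two terms of (2) both equal $\omega(u_*)$. The third equals $\omega(u_*)^2u_*^{1/p-1}$. This is at most $C\omega(u_*)$, because $\omega(u)\le C\sqrt u$ and $p\le2$. ∎

### A.3 Proof of Theorem 4.5

By a linear change of variables, assume $\Sigma=I_d$. Let $\pi(x)=\operatorname{sgn}x$ in case (A) and $\pi(x)=x$ in case (B). In both cases $\widehat\theta$ minimizes
$$F(\vartheta)=\sup_{\|v\|_2=1}\big|\mathbb E_N\,\psi_\tau(\widetilde Y-\langle Z,\vartheta\rangle)\,\pi(\langle v,Z\rangle)\big|,$$
since the Huber estimator makes $F$ zero. Put $\nu=\varepsilon'+\varsigma\varepsilon''$, and let $\Delta$ be the expression in braces in (2).

**Step 1: Bias.** For real $x$ and $w$, the number
$$\tfrac12\{\psi_\tau(x+w)+\psi_\tau(x-w)\}=\tfrac12\{\psi_\tau(w+x)-\psi_\tau(w-x)\}$$
lies between $0$ and $x$. It equals $x$ when $|x|+|w|\le\tau$. Let $\mathcal A=\{|\varepsilon'|+|\varsigma\varepsilon''|>\tau\}$. Symmetry of $\varepsilon''$ and $\mathbb E(\varepsilon'\mid X)=0$ give
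$$|\mathbb E\psi_\tau(\nu)\pi(\langle v,Z\rangle)|\le\mathbb E\,|\varepsilon'|\mathbf 1_{\mathcal A}\,|\pi(\langle v,Z\rangle)| .$$
By Markov's inequality $\mathbb P(\mathcal A)\le C\tau^{-p}$, and in case (B) this holds conditionally on $X$. In case (A) use $|\pi|\le1$. In case (B) condition on $X$ and use $\mathbb E|\langle v,Z\rangle|\le1$. Either way, the right side is at most $\omega(C\tau^{-p})\le C\omega(\tau^{-p})$.

**Step 2: Fluctuation.** We have $\mathbb E\psi_\tau(\nu)^2\le V:=C\tau^{(2-p)_+}$, again conditionally on $X$ in case (B). In case (A), apply Lemma A.4. In case (B),
$$\mathbb E|\psi_\tau(\nu)\langle v,Z\rangle|^k\le V\tau^{k-2}C^kk!\qquad(k\ge2),$$
so we apply Bernstein's inequality on a $1/2$-net of the sphere with at most $5^d$ points. Both cases give a fluctuation of at most $C(\sqrt{V\eta}+\tau\eta)$. Hence $F(\theta)\le C\Delta$ with probability at least $1-e^{-s}/3$.

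**Step 3: Growth.** The Paley–Zygmund inequality gives $\mathbb P(|\langle v,Z\rangle|\ge1/2)\ge c_1$ for all unit $v$. Also $\mathbb P(|\nu|>\tau/2)\le c_1/4$ for $\tau\ge\tau_0$. Apply Lemma A.4 with $\zeta=1$, together with Hoeffding's inequality. With probability at least $1-2e^{-s}/3$, every unit $v$ has at least $c_1N/2$ indices with $|\langle v,Z_i\rangle|\ge1/2$ and $|\nu_i|\le\tau/2$.

Write $\widehat\theta=\theta+\rho v$ with $\rho\ge0$. Every term
$$\{\psi_\tau(\nu_i)-\psi_\tau(\nu_i-\rho\langle v,Z_i\rangle)\}\,\pi(\langle v,Z_i\rangle)$$
is nonnegative, and on those indices it is at least $\min(\rho,\tau)/4$. Therefore
$$c_1\min(\rho,\tau)/8\le F(\theta)+F(\widehat\theta)\le2C\Delta .$$
For large $\tau_0$ and small $\eta_0$, the right side is below $c_1\tau/8$. This proves (2). ∎

### A.4 Proof of Theorem 4.4

**Lower bound.** Take $H_0\ge1$ and $u=\eta^\alpha H^{-p}$, so that $\eta^{\alpha+1}\le u\le\eta^\alpha$. Lemma A.1(c) gives, for small $\eta$,
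$$\lambda\le C\eta^{\alpha/p}\log^{1+3/p}(1/\eta)\le\eta^{\alpha/(2p)}.$$
Fix $n\ge2$ with $(2n-3)\alpha\ge4p$. By Lemma A.1(a), $u^{2/p-1}\delta^2\le C$. Proposition 4.6(ii) therefore bounds the expected divergence by
$$C\eta^2+Ce^{-\alpha^2\log^2(1/\eta)/4}\le\eta/10$$
for all $\rho\le\delta$. Lemma A.3 yields $\mathfrak M_H\ge\delta/12\ge cu$.

**Upper bound.** Run the sign estimator on the clipped labels with $\tau=H/2$. This replaces $\nu$ in Section A.3 by $\nu^H=\psi_H(\widetilde Y)-\langle Z,\theta\rangle$. We have $\psi_\tau(\nu^H)=\psi_\tau(\nu)$ unless $|\langle Z,\theta\rangle|>\tau$, an event of probability at most $2e^{-\tau^2/2}$. The bias, the variance and the probability in Step 3 each change by $O(\tau^2e^{-\tau^2/2})$, so (2) still holds.

Finally, $\omega(\tau^{-p})\le CH^{-p}\log H$ by Lemma A.1. The other two terms of (2) are $O(H^{-p})$ in the stated range of $H$. ∎

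### A.5 Proof of Proposition 4.6

We split $f_t$ into finitely many nonnegative pieces and assign a scale to each. Given the clean label $y$, the seed selects a piece with probability equal to its value at $y$ divided by $f_t(y)$. If that piece has scale $b$, we set $\varsigma_t=bS$, with $S$ an independent copy of the variable in Assumption 4.1(ii). Then $Q_t$ is the sum of the pieces, each convolved with its own $\Lambda_b$. Scale zero means no convolution.

**Step 1: Parameters.** Fix $\kappa\in(0,1)$ with $5\kappa^p\,\mathbb ES^p\le1/2$. The moment is finite because $S\varepsilon''$ is Laplace. Let $L=q(u)$. Put $g=f$ if $f$ is log-concave, and $g=f\mathbf 1_{[-L,L]}$ otherwise. The remainder $r=f-g$ has mass at most $u$.

Let $a_j=2^{-j-1}L$, and let $J$ be the largest integer with $a_J^3\ge uL^2$. For a constant $c_0\le1/8$ chosen below, define
$$R_j=c_0uL^2a_j^{-3}\mathbf 1_{[-a_j,a_j]},\qquad R=\sum_{j=0}^JR_j,\qquad m_j=\int R_j=8c_04^ju,$$
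$$\delta=\frac{c_0uL}{3\cdot2^n},\qquad I=\lceil\log_2\log(1/u)\rceil,\qquad T=2^I\delta,\qquad b_j=\kappa(8^ju)^{-1/p}.$$
These choices give
$$2^j\delta\,a_j^{-2}\mathbf 1_{[-a_j,a_j]}=2^{-n}R_j/6.\tag{3}$$
We have $a_J^3<8uL^2$ and $2^J\asymp(L/u)^{1/3}$. By Lemma A.1(a), $\delta\asymp\omega(u)$, and for small $u$,
$$I<J,\qquad T\le2^J\delta\le a_J\le\min\{\kappa,q(1/2)\},\qquad TL=o(1),\qquad Ja_J=o(1).\tag{4}$$

Suppose that $|t|\le T$ and $R(y)>0$. Let $j\le J$ be the largest index with $|y|\le a_j$. Then $R(y)\le\frac87c_0uL^2a_j^{-3}$. Also $|y-t|\le2a_j\le L$, so Lemma A.1(b) gives $g_t(y)\ge cuL^2a_j^{-3}$. We can therefore fix $c_0$, depending only on $f$, such that
$$R\le g_t/16\qquad\text{for all }|t|\le T.\tag{5}$$

For $|t|>T$ we set $\varsigma_t=0$. In Steps 2–5 we assume $|t|\le T$, and $i\le I$ denotes the least nonnegative integer with $|t|\le2^i\delta$.

**Step 2: Potentials.** Let $k_j(y)=a_j^{-1}(1-|y|/a_j)_+$ and
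$$h_j(y)=-k_j'(y)=a_j^{-2}\operatorname{sgn}(y)\,\mathbf 1\{|y|\le a_j\}.$$
Each $h_j$ has mass zero and first moment one, and $\int(x-y)_+h_j(x)\,dx=\int_y^\infty k_j$.

Let $\mu$ be the image of $g(x)\,dx$ under $x\mapsto\operatorname{sgn}(x)(|x|-T)_+$. It is symmetric and does not depend on $t$. With $\bar t=t\int g$, define
$$D_*=g_t-\mu-\bar th_J,\qquad D_j=\mathbf 1\{j\ge i\}\,\bar t\,(h_{j+1}-h_j)\quad(0\le j<J).$$
These measures have zero mass and zero first moment. Let $U_*$ and $U_j$ be their potentials. Since $|U_j|\le\mathbf 1\{j\ge i\}|t|\mathbf 1_{[-a_j,a_j]}$, equation (3) gives
$$|D_j|\le5R_j/6,\qquad a_j^{-2}|U_j|\le R_j/6.\tag{6}$$

For $y\ge0$,
$$U_*(y)=\int\{(x+t-y)_+-(x-T-y)_+\}\,g(x)\,dx-\bar t\int_y^\infty k_J .$$
The expression in braces lies between $0$ and $2T\,\mathbf 1\{x>y-t\}$. By Lemma A.1(c), the first integral lies between $0$ and $CTL\,g_t(y)$. The last term is at most $T\mathbf 1\{y\le a_J\}$ in absolute value. The case $y\le0$ follows by reflection. Using (3) and (4), we obtain
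$$-R_J/6\le\kappa^{-2}U_*\le g_t/2+R_J/6.\tag{7}$$

**Step 3: The pieces.** Let $w_l=(-1)^{l-1}\binom nl$ for $1\le l\le n$. Then $\sum_lw_l=1$ and $\sum_l|w_l|<2^n$. We use the following decomposition.

| Piece | Density | Scale |
|---|---|---|
| Tail | $r_t$ | $b_0$ |
| Exit $(j,l)$, $0\le j\le I$, $1\le l\le n$ | $2^{-n}\lvert w_l\rvert R_j+\mathbf 1\{j=i\}\,w_l\bar th_j$ | $b_j/l$ |
| Relay $j$, $0\le j<J$ | $R_j+D_j-a_j^{-2}U_j$ | $a_j$ |
| Clean | $R+\kappa^{-2}U_*+\sum_{j<J}a_j^{-2}U_j$ | $0$ |
| Bulk | $f_t$ minus all the pieces above | $\kappa$ |

The exit, relay and clean pieces are nonnegative by (3), (6) and (7). Their sum telescopes to $W+\bar th_J+\kappa^{-2}U_*$, where $0\le W\le3R$ and $W$ does not depend on $t$. The bulk is therefore
$$g_t-\bar th_J-\kappa^{-2}U_*-W=(\mu-W)+(D_*-\kappa^{-2}U_*).\tag{8}$$
By (3), (5) and (7), it is at least $g_t/2-4R\ge g_t/4$. So all pieces are nonnegative.

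To check the budget, sum the mass of each piece times the $p$-th power of its scale. The tail and the bulk each contribute at most $\kappa^p$. The exits contribute at most $\sum_jm_jb_j^p\le2\kappa^p$. By (6), relay $j$ has mass at most $2m_j$, so the relays contribute at most
$$C\sum_{j<J}uL^2a_j^{p-2}.$$
If $p\le2$, this is at most $CJa_J^{p+1}=o(1)$. If $p>2$ and $f$ is log-concave, it is at most $CJuL^p=o(1)$. Hence $\mathbb E\varsigma_t^p\le5\kappa^p\mathbb ES^p\le1/2$ for small $u$.

**Step 4: Exact cancellation.** By Lemma A.2, relay $j$ contributes $\Lambda_{a_j}*R_j-a_j^{-2}U_j$ to $Q_t$. By the same lemma and (8), the bulk contributes $\Lambda_\kappa*(\mu-W)-\kappa^{-2}U_*$. All these potentials cancel against the clean piece. What remains is
$$Q_t-Q_0=\Lambda_{b_0}*(r_t-r)-\bar t\,K'*k_i,\tag{9}$$
where, with $b=b_i$,
$$K(y)=\sum_{l=1}^nw_l\Lambda_{b/l}(y)=\frac n{2b}\,e^{-|y|/b}\big(1-e^{-|y|/b}\big)^{n-1}.\tag{10}$$
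Since $R_i\ge m_ik_i/2$, the tail, the exit $(i,1)$ and the bulk at $t=0$ give, respectively,
$$Q_0\ge\Lambda_{b_0}*r,\qquad Q_0\ge c\,m_i\,\Lambda_b*k_i,\qquad Q_0(y)\ge ce^{-|y|/\kappa}.\tag{11}$$

**Step 5: Divergence for $|t|\le T$.** We bound KL by $\chi^2$. Since $2^i\le1+2|t|/\delta$,
$$\frac{t^2}{m_ib^2}\le Cu^{2/p-1}t^2(1+|t|/\delta)^{6/p}.\tag{12}$$

*Case (i).* Here $K=\Lambda_b$, so $|K'*k_i|\le b^{-1}\Lambda_b*k_i$. Also
$$|\Lambda_{b_0}*(r_t-r)|\le(e^{|t|/b_0}-1)\,\Lambda_{b_0}*r .$$
Equations (9), (11) and (12) yield
$$\chi^2(Q_t\|Q_0)\le\frac{Cut^2}{b_0^2}+\frac{Ct^2}{m_ib^2}\le Cu^{2/p-1}t^2(1+|t|/\delta)^{6/p}.\tag{13}$$

*Case (ii).* Here $r=0$, and $(H+L)/b\le C\lambda\le C$ because $i\le I$. By (10), on $|y|\le H+L$ we have almost everywhere
$$|K|\le C\lambda^{n-1}/b,\qquad|K'|\le C\lambda^{n-2}/b^2,\qquad\Lambda_b\ge c/b .$$
On $(-H,H)$, the densities of $Q_t^H$ and $Q_0^H$ therefore differ by at most $C|t|\lambda^{n-2}/b^2$, and the density of $Q_0^H$ is at least $cm_i/b$. Their atoms at $\pm H$ differ by $|\bar t\,(K*k_i)(\pm H)|\le C|t|\lambda^{n-1}/b$, and each atom of $Q_0^H$ has mass at least $cm_i$. Adding these contributions and using $H/b\le C\lambda$ gives
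$$\chi^2(Q_t^H\|Q_0^H)\le C\lambda^{2n-3}\,\frac{t^2}{m_ib^2}.\tag{14}$$

**Step 6: Averaging.** Put $t=\rho G$ with $\rho\le\delta$, so that $|t|/\delta\le|G|$. Integrating (12)–(14) over $\{|t|\le T\}$ gives the first term of each claimed bound.

For $|t|>T$ we have $Q_t=f_t$. Boundedness of $f$ and the last inequality in (11) give $\mathrm{KL}(Q_t\|Q_0)\le C(1+|t|)$, and clipping cannot increase the divergence. This case requires $|G|>2^I\ge\log(1/u)$. By the Cauchy–Schwarz inequality, it contributes at most $Ce^{-\log^2(1/u)/4}$. ∎

## Appendix B: Limitations and Outlook

**Theoretical Limitations.** Like the analysis in [1], our results concern a linear model on fixed features. The lower bounds use scale functions that depend on both the input and the label and may oscillate rapidly, as the model of [1] permits. Theorem 4.2 applies to every estimator. Theorem 4.4 applies only to functions of the clipped sample, so it does not cover the full GRAIN pipeline, whose bins span the observed label range. Its two bounds match only up to a factor $\eta^{o(1)}$.

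**Future Work.** Our optimal threshold depends on $p$ and $f$, and we do not give an efficient algorithm for the sign estimator. We leave open adaptation to the noise, efficient estimation at the exact rate under (A), and the effect of smoothness constraints on $\varsigma$.
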